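# How Simple is Model Collapse? A One-Identity Analysis of Training on Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik et al. (2024) studied a next-token model that is retrained on its own output. They proved that it collapses when the training data are purely synthetic, and they bounded its drift when a real corpus is kept. We derive all their theorems from one identity, obtained by conditioning on the real corpus and expanding a square. Their main estimate, the bound on the drift, originally relied on concentration inequalities for empirical distributions. Here it takes one application of Cauchy–Schwarz, and its exponential prefactor is replaced by the square root of the vocabulary size. As a consequence, a large enough real corpus keeps the drift small for any amount of synthetic data.

## 1 Introduction

A language model trained on the output of earlier models can lose the diversity of human text, an effect known as *model collapse* (Shumailov et al., 2023). Seddik et al. (2024) quantified this effect for a vocabulary of $s$ tokens in two scenarios:

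- *Fully Synthetic:* Each model sees only $n$ samples from its predecessor. Their Theorem 1 gives the rate of collapse.
- *Partially Synthetic:* Each model also sees a fixed corpus of $N$ real samples. Their Theorem 2 computes the remaining diversity. Their Theorem 3, refined in Theorem 4, bounds the drift from the first model and yields their estimate of the admissible amount of synthetic data.

Most of the work lies in the second scenario. Their proof of the drift bound sets up a recursion in the $1$-norm and applies a three-regime concentration inequality (Weissman et al., 2003; Mardia et al., 2020). It then integrates the tails, applies Jensen's inequality to the rate function, and controls a maximum over all subsets of the vocabulary. Their Theorem 2 needs a separate calculation, with two coupled recursions that track correlations between real and synthetic samples.

In this paper, we remove all of these steps. Once the corpus is fixed, every synthetic sample has the same mean $q$, the empirical distribution of the corpus. The mean squared distance $D_k$ from $q$ after $k$ retrainings therefore satisfies

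$$(N+n)^2D_{k+1}=n\,(1-\|q\|_2^2)+n(n-1)\,D_k .$$

Solving this recursion gives Theorem 2, and Cauchy–Schwarz then gives a bound stronger than Theorems 3 and 4. Setting $N=0$ gives Theorem 1. The original proof of Theorem 1 is already short, and our only saving there is that it needs no moment calculation of its own.

**Related work:** The recursion itself is classical. It is the variance recursion for genetic drift with immigration (Wright, 1931). Riis (2026) and Gilestro (2026), among others, identify recursive training with the Wright–Fisher process. For purely synthetic training, Suresh et al. (2024) obtain finer estimates on the loss of individual tokens, and the expected collapse time is known to be $O(n)$ (see Buss and Clote, 2004).

The works nearest to our argument concern *fresh* real data at every generation. Bakshi and Chakraborty (2026, Theorem 3.1) give an exact recursion for the squared error in that setting, which they distinguish from the fixed-corpus setting. Gilestro (2026) gives the equilibrium diversity and observes that the relative loss is about $1/(2N+1)$ for large $n$.

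After conditioning on the corpus, our recursion is that of Bakshi and Chakraborty up to rescaling. Our contribution is this reduction and the resulting short proofs, with their stronger conclusion. We know of no earlier proof of the drift bound that avoids concentration inequalities. None of the results cited above is used in our proofs.

Section 2 fixes the model and Section 3 states the results. Section 4 gives two numerical checks, and Section 5 concludes. The identity is proved in Appendix A and the theorems in Appendix B.

## 2 Theoretical Setup

### 2.1 Statistical Language Model

We work in the model of Seddik et al. (2024). Fix a context, and let $p=p^{(0)}$ be the true distribution of the next token on $[s]=\{1,\dots,s\}$. A sample is encoded as a canonical basis vector of $\mathbb R^s$, so a sample from a distribution $v$ has mean $v$. Training returns the average of the training samples.

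Let $\tilde s$ be the size of the support of $p$. As in the original paper, $p$ is not a Dirac mass, so $2\le\tilde s\le s$.

### 2.2 Recursive Training

Let $n\ge1$. Given the history up to generation $m$, let $y^{(m)}_1,\dots,y^{(m)}_n$ be independent samples from $p^{(m)}$.

- *Fully Synthetic:* For $m\ge0$,
$$p^{(m+1)}=\frac1n\sum_{l=1}^n y_l^{(m)}.$$
- *Partially Synthetic:* The model $p^{(1)}$ is the average of $N\ge1$ independent samples from $p$. These same samples are reused at every generation, so for $m\ge1$,
$$p^{(m+1)}=\frac1{N+n}\Big(Np^{(1)}+\sum_{l=1}^n y_l^{(m)}\Big).$$

In both scenarios, every $p^{(m)}$ vanishes outside the support of $p$.

## 3 Main Results

For a distribution $v$, write

$$H(v):=1-\|v\|_2^2=\sum_i v_i(1-v_i).$$

This quantity is zero exactly at the Dirac masses. Let $S_m:=\mathbb E\|p^{(m)}\|_2^2$, so that $1-S_m=\mathbb EH(p^{(m)})$. Our theorems are numbered as in Seddik et al. (2024).

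### 3.1 *Fully Synthetic:* The rate of collapse

Let $T$ be the first generation at which the model is a Dirac mass. A Dirac mass reproduces itself, so $\rho_m:=\mathbb P(T\le m)$ is the probability that $p^{(m)}$ is a Dirac mass.

**Theorem 1 (Collapse Rate).** *In the Fully Synthetic scenario, for every $m\ge1$,*

$$S_m=1-(1-1/n)^m(1-S_0), \tag{1}$$

$$1-n(1-S_0)(1-1/n)^m\le\rho_m\le1-\frac{1-S_0}{1-1/\tilde s}(1-1/n)^m. \tag{2}$$

*Moreover,*

$$1+\frac{1-S_0}{1-1/\tilde s}(n-1)\le\mathbb E[T]\le1+(1-S_0)n(n-1). \tag{3}$$

**Proposition 1.** *In the same scenario, $p^{(m)}$ converges to the Dirac mass at token $i$ with probability $p_i$.*

### 3.2 *Partially Synthetic:* Stability around the real corpus

The process is governed by two constants,

$$\beta:=\frac{n(n-1)}{(N+n)^2},\qquad \kappa:=\frac{n}{N^2+2Nn+n}. \tag{4}$$

**Theorem 2 (Remaining Diversity).** *In the Partially Synthetic scenario, for every $m\ge1$,*

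$$1-S_{m+1}=\Big(1-\frac1N\Big)(1-S_0)\big[1-\kappa(1-\beta^m)\big]. \tag{5}$$

*Equivalently, with $\alpha:=n/(N+n)$, so that $\beta=\alpha[(1+1/N)\alpha-1/N]$,*

$$S_{m+1}=\frac{\frac1N\big[1+2\alpha-(1-\frac1N)\alpha\beta^m\big]+(1-\frac1N)S_0\big[1+\alpha+\frac{\alpha\beta^m}{N}\big]}{1+(1+1/N)\alpha}. \tag{6}$$

The original statement has $-\alpha\beta^m/N$ in the last bracket of (6). The example in Section 4.1 confirms that the sign must be positive.

To state the drift bound, let $C_0=e^3/(2\pi)$ and $C_1=6e/\pi^{3/2}$, and recall the prefactor of Seddik et al. (2024):

$$G_n(s):=\begin{cases}C_1s\,e^{C_0n/(2e)}&\text{if } \frac{C_0}{e}n+2\le s,\\ C_1s\,(C_0n/s)^{s/2}&\text{if } \frac{C_0}{4}n+2\le s<\frac{C_0}{e}n+2,\\ 2^s-2&\text{if } s<\frac{C_0}{4}n+2.\end{cases}$$

**Theorem 3 (Model Drift).** *In the Partially Synthetic scenario, for every $m\ge2$,*

$$\mathbb E\|p^{(m)}-p^{(1)}\|_1\;\le\;\sqrt{\tilde s\,\kappa\,(1-S_1)}\;\le\;\frac{\sqrt{sn}}{N}\;<\;\frac1N\sqrt{\frac{\pi n}{2}}\,G_n(s). \tag{7}$$

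The rightmost expression is the original bound. Its distribution-dependent refinement is recovered as Theorem 4 in Appendix B. We note three consequences.

- *Effect of the synthetic sample size $n$:* The expected drift is at most $\epsilon$ whenever $n\le N^2\epsilon^2/s$. The sufficient condition given in the original paper allows only $n$ logarithmic in $N\epsilon/s$.
- *Effect of the real sample size $N$:* Since $\kappa<1/(2N+1)$, the expected drift is below $\epsilon$ for **every** $n$ and $m$ once $2N+1\ge s/\epsilon^2$.
- *Effect on the distance to $p$:* Since $\mathbb Ep^{(m)}=p$, formula (5) gives $\mathbb E\|p^{(m)}-p\|_2^2=S_m-S_0<\frac32(1-S_0)/N$. Retraining thus multiplies the mean squared error of the first model by less than $3/2$.

## 4 Numerical Checks

### 4.1 The Sign in Theorem 2

Take $N=n=2$ and $p=(\frac12,\frac12)$. With probability $\frac12$, the model $p^{(1)}$ is a Dirac mass and $\|p^{(2)}\|_2^2=1$. Otherwise $p^{(1)}=p$, and $\|p^{(2)}\|_2^2$ is equally likely to be $\frac12$ or $\frac58$. Hence $S_2=\frac{25}{32}=\frac{175}{224}$, in agreement with (6). The negative sign would give $\frac{173}{224}$.

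### 4.2 The Size of the Drift Bound

The table evaluates the first and last bounds in (7) at $s=600$, $\tilde s=52$, $S_0=0.1$ and $N=100$. These are the parameters of Figure 3 of Seddik et al. (2024). Values are rounded up.

| $n$ | Original bound | New bound |
|---|---|---|
| $10$ | $2.5\times10^4$ | $0.20$ |
| $100$ | $7.6\times10^{27}$ | $0.40$ |
| supremum over $n$ | $\infty$ | $0.49$ |

## 5 Discussions & Conclusion

The two training scenarios are one process, in which a fixed distribution receives weight $N$ or weight zero. Centering at that distribution makes the second moment exactly computable, and all four theorems follow from it. In particular, the logarithmic limit on synthetic data came from the concentration bound, and the model itself does not impose it.

Our argument uses the fact that training returns an empirical average. It does not address the approximation and optimization errors of neural language models.

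## A Technical Lemma

**Lemma 1.** *Fix a distribution $q$ on $[s]$ and integers $N\ge0$, $n\ge1$. Let $r_0=q$ and*

$$r_{k+1}=\frac{Nq+y_1+\dots+y_n}{N+n},$$

*where, given the past, $y_1,\dots,y_n$ are independent samples from $r_k$. Then for $k\ge1$ we have $\mathbb Er_k=q$ and, with $\beta,\kappa$ as in (4),*

$$H(q)-\mathbb EH(r_k)=\mathbb E\|r_k-q\|_2^2=\kappa(1-\beta^k)H(q). \tag{8}$$

*Proof.* By induction, every $r_k$ and every sample has mean $q$. This gives the first equality in (8). Put $D_k:=\mathbb E\|r_k-q\|_2^2$ and take the expected squared norm of

$$(N+n)(r_{k+1}-q)=\sum_{l=1}^n(y_l-q).$$

Each of the $n$ diagonal terms equals $1-\|q\|_2^2=H(q)$, because $y_l$ is a unit vector with mean $q$. Each of the $n(n-1)$ off-diagonal terms equals $D_k$, because given $r_k$ the samples are independent with mean $r_k$. Thus

$$(N+n)^2D_{k+1}=nH(q)+n(n-1)D_k.$$

This affine recursion has slope $\beta$ and fixed point $\kappa H(q)$, and it starts at $D_0=0$. Hence $D_k=\kappa(1-\beta^k)H(q)$. ∎

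## B General Results and Proofs

### B.1 Proofs for the Fully Synthetic Case

*Proof of Theorem 1.* Apply Lemma 1 with $N=0$ and $q=p$. Then $r_m=p^{(m)}$, $\kappa=1$ and $\beta=1-1/n$, so (8) gives (1).

The remaining step is that of the original proof, written pointwise. For $m\ge1$,

$$\frac1n\,\mathbf 1\{T>m\}\le H(p^{(m)})\le\Big(1-\frac1{\tilde s}\Big)\mathbf 1\{T>m\}. \tag{9}$$

Indeed, all three terms vanish if $T\le m$. Otherwise the coordinates of $v=p^{(m)}$ are multiples of $1/n$ smaller than $1$, so $\sum_iv_i(1-v_i)\ge1/n$. Also $\|v\|_2^2\ge1/\tilde s$ by Cauchy–Schwarz.

Taking expectations in (9) gives (2). Summing over $m$ gives (3), since $\mathbb E[T]=1+\sum_{m\ge1}(1-\rho_m)$ and $\sum_{m\ge1}(1-1/n)^m=n-1$. ∎

*Proof of Proposition 1.* By (3), $T$ is almost surely finite. So $p_i^{(m)}$ converges to the indicator that token $i$ survives. Its mean is $p_i$ for every $m$, and bounded convergence gives the claim. ∎

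### B.2 Proofs for the Partially Synthetic Case

Conditionally on $q=p^{(1)}$, the sequence $r_k=p^{(k+1)}$ is the process of Lemma 1. Averaging (8) over $p^{(1)}$ gives, for $k\ge1$,

$$S_{k+1}-S_1=\mathbb E\|p^{(k+1)}-p^{(1)}\|_2^2=\kappa(1-\beta^k)(1-S_1). \tag{10}$$

*Proof of Theorem 2.* Formula (1), for one generation of $N$ samples, reads $1-S_1=(1-1/N)(1-S_0)$. Together with (10), this proves (5).

To rewrite it as (6), put $d=1+(1+1/N)\alpha$. Then $\kappa=\alpha/(Nd)$, so the square bracket in (5) equals $B/d$ with $B=1+\alpha+\alpha\beta^m/N$. Finally, $d-(1-\frac1N)B=\frac1N[1+2\alpha-(1-\frac1N)\alpha\beta^m]$. ∎

*Proof of Theorem 3.* The vector $p^{(m)}-p^{(1)}$ has at most $\tilde s$ nonzero coordinates. By Cauchy–Schwarz, (10) and $\kappa\le n/N^2$,

$$\big(\mathbb E\|p^{(m)}-p^{(1)}\|_1\big)^2\le\tilde s\,\mathbb E\|p^{(m)}-p^{(1)}\|_2^2\le\tilde s\,\kappa\,(1-S_1)\le\frac{sn}{N^2}(1-S_1). \tag{11}$$

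This proves the first two inequalities in (7).

The last inequality follows from $G_n(s)\ge s$, which we check in each branch. In the first, it holds because $C_1>1$. In the second, $C_0(1-1/e)>3.19\cdot0.63>2$ gives $s<C_0n/e+2<C_0n$, so $C_0n/s>1$. In the third, $2^s-2\ge s$ because $s\ge2$. ∎

The bound (11) also contains the refinement stated in the appendix of Seddik et al. (2024). Define $\varphi(x):=\frac1{1-2x}\log\frac{1-x}{x}$ for $0<x<\frac12$, and $\varphi(\frac12):=2$.

**Theorem 4.** *In the Partially Synthetic scenario, let*

$$\lambda:=\mathbb E\Big[\max_{A\subseteq[s]}p^{(1)}(A)\,p^{(1)}(A^c)\Big],\qquad \zeta:=\frac12-\Big(\frac12-2\lambda\Big)\Big(\frac N{N+n}\Big)^2.$$

*Then for every $m\ge2$,*

$$\mathbb E\|p^{(m)}-p^{(1)}\|_1\le\frac1N\sqrt{\frac{2sn}{\varphi(\zeta)}}<\frac1N\sqrt{\frac{\pi n}{\varphi(\zeta)}}\,G_n(s).$$

*Proof.* By (11) and $G_n(s)\ge s$, it suffices to show that

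$$1-S_1\le4\lambda\le2\zeta\le2/\varphi(\zeta).$$

The first inequality is the standard random-cut argument. For any distribution $q$ and a uniformly random subset $A$, the mean of $q(A)q(A^c)$ is $\frac14\sum_{i\ne j}q_iq_j=\frac14H(q)$, so the maximum is at least this large.

For the second, note that $0\le2\lambda\le\frac12$ and that $\zeta$ is a convex combination of $2\lambda$ and $\frac12$ with positive weights. Hence $\zeta\ge2\lambda$ and $0<\zeta\le\frac12$.

The third is an equality when $\zeta=\frac12$. Otherwise, $\log u\le u-1$ at $u=(1-\zeta)/\zeta$ gives $\varphi(\zeta)\le1/\zeta$. ∎

The proofs of Theorems 3 and 4 use nothing about the law of $p^{(1)}$ except that it vanishes outside the support of $p$. With $S_1$ and $\lambda$ read as conditional expectations, both theorems therefore also hold for each fixed corpus, and conditionally on $p^{(1)}$ not being a Dirac mass.
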